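# Inference of Shape Graphs with Hidden Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of inferring a shape graph, i.e., a schema in the fragment $\mathsf{ShEx}_0$ of Shape Expressions, when the data shows only some of its types. The learner may call a validator for the visible types, and it receives counterexamples to its hypotheses. Call an optional edge of the schema *masked* if another edge with the same source and label has unbounded multiplicity. We prove that a shape graph is exactly learnable in polynomial time whenever its masked edges lead to visible types. The learner discovers the hidden types itself, even when they are recursive, overlapping and nondeterministic. The theorem covers all fully typed shape graphs. It also covers all shape graphs with multiplicities $\{1,?\}$ or $\{1,+\}$ and a *single* visible type. If one-way functions exist, the condition cannot be relaxed by even one edge.

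## 1 Introduction

An RDF graph often comes without a schema, and one has to be reconstructed later. Groz, Lemay, Staworko and Wieczorek [9] studied this problem for shape graphs, assuming that every node is annotated with all of its types. This assumption removes the task of discovering the types. Even so, their guarantee relies on characteristic graphs that may be exponentially large. Their sequel [10] identifies further obstacles to feasible inference.

In this paper we ask which types a learner really needs to see. We use Angluin's model of exact learning [1, 2]. Consider the following schema, in which only Order is visible.

> Order → party:Person?, party:Company?
> Person → name:str, email:str?
> Company → name:str, vat:str?, parent:Company?

To examine a node $z$, we can make it the party of a fresh node and ask whether that node is an Order. The answer only tells us whether $z$ belongs to Person ∪ Company. Now add a second party that has a name and a vat edge. It has to occupy the Company slot, so the validator answers for Person alone. If Company? is replaced by Company\*, the Company slot can never be filled up, and we say that the edge to Person is *masked*.

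Our main result (Theorem 6.1) is that the learner needs to see only the targets of masked edges. Under this condition the schema is learnable in time polynomial in its size and in the size of the counterexamples.

The nondeterminism involved is substantial. Turn each transition $p\xrightarrow{a}q$ of a nondeterministic finite automaton (NFA) into an atom $a{:}q?$ of type $p$, and give the final states an optional end marker. On paths ending with the marker, the resulting schema recognizes the language of the NFA. Deterministic automata for our schemas can therefore be exponentially large. Moreover, under cryptographic assumptions NFAs are not learnable by queries on words [3]. Queries on branching graphs reveal much more, because they can count slots.

The main difficulty is depth. Separating the slots of one type takes several queries about that type, so a direct recursion through hidden types takes exponential time. We use the fact that an imperfect separation makes only one-sided errors. All positive answers obtained at one level can then be checked by a single query to the level above. A failed check exposes a new difference between two slots, which can happen only polynomially often.

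We also prove lower bounds. If one-way functions exist, one masked edge into a hidden type makes learning infeasible. Under the same assumption, shape graphs with multiplicities $\{1,?\}$ are not learnable from untyped graphs, although one visible type makes them learnable. The validator cannot be dropped either.

Section 2 fixes the notation and Section 3 the learning model. Section 4 shows how to inspect the definition of one type, and Section 5 constructs validators for hidden types. Section 6 contains the inference algorithm and Section 7 the lower bounds. Sections 8 and 9 discuss related work and open questions.

## 2 Basic notions

**Graphs.** A graph $G$ has a finite set $N_G$ of nodes and directed edges labeled by a finite set $\Sigma$. By $\mathrm{ch}_a(z)$ we denote the bag of targets of the $a$-edges leaving $z$. Bags are added with $+$, and $k\cdot z$ stands for $k$ copies of $z$. We allow parallel edges. They can be removed at polynomial cost by cloning nodes, which does not change the unfoldings of the graph.

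**Shape graphs.** A shape graph $S$ has a finite set $\Gamma$ of types and a function
$$\mathrm{arity}_S:\Gamma\times\Sigma\times\Gamma\to\{0,1,?,+,*\}.$$
Its edges are the triples of nonzero arity. A *context* is a pair $(t,a)\in\Gamma\times\Sigma$. It has

- *mandatory slots* $\mathrm{Mand}(t,a)=\{s\mid \mathrm{arity}_S(t,a,s)\in\{1,+\}\}$,
- *optional slots* $\mathrm{Opt}(t,a)=\{s\mid \mathrm{arity}_S(t,a,s)={?}\}$,
- *stars* $\mathrm{Star}(t,a)=\{s\mid \mathrm{arity}_S(t,a,s)\in\{+,*\}\}$.

Thus a $+$ edge supplies both a mandatory slot and a star. In the schemas that we construct, a type may occur several times in one context. This abbreviates the use of copies of that type with identical definitions.

**Typings.** Let $R\subseteq N_G\times\Gamma$. A bag $B$ of nodes *fits* a context w.r.t. $R$ if each element $z$ of $B$ can be placed in a slot or star $s$ with $(z,s)\in R$, subject to the following capacities. A mandatory slot receives exactly one element, an optional slot at most one, and a star any number. Define the monotone operator
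$$\Phi_S(R)=\{(z,t)\mid \mathrm{ch}_a(z)\text{ fits }(t,a)\text{ w.r.t. }R\text{ for every }a\in\Sigma\}.$$
The *typing* of $G$ is the greatest fixed point of $\Phi_S$, and we write $z\models_S t$ for its pairs. It is computable in polynomial time [16, 17]. Unless a relation is named, fitting refers to the typing.

The typing is contained in every iterate $\Phi_S^i(N_G\times\Gamma)$ and equals it for $i\ge|N_G||\Gamma|$. Whether $(z,t)$ belongs to the $i$-th iterate depends only on the unfolding of $G$ from $z$ to depth $i$.

By $w[a\leftarrow B]$ we denote a fresh node whose $a$-children are $B$ and whose other children are those of $w$. Labels are treated independently, so
$$\text{if } w\models t,\text{ then }\quad w[a\leftarrow B]\models t\iff B\text{ fits }(t,a).\tag{1}$$
The *trace* of a type $s$ on a set $K$ of nodes is $K(s)=\{z\in K\mid z\models s\}$. We also use a dummy type $\bot$ that no node satisfies.

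## 3 Learning framework

The goal is a shape graph $S$ with $n$ types, together with a set $V\subseteq\Gamma$ of *visible* types. The other types are *hidden*. The learner knows $\Sigma$ and $V$ and may ask two kinds of queries.

- A *validation query* gives a graph, a node $z$ and a type $v\in V$, and asks whether $z\models_S v$.
- An *equivalence query* gives a shape graph $H$. It succeeds if, in every graph, each $v\in V$ is satisfied by the same nodes under $H$ as under $S$. Otherwise the learner receives an arbitrary graph in which this fails, annotated with its visible types under $S$. A visible type that $H$ does not yet define is satisfied by no node under $H$.

**Definition 3.1.** A class of goals is *learnable in polynomial time* if some learner always reaches a successful equivalence query, and at every moment has used time polynomial in $n$, $|\Sigma|$ and the size of the largest counterexample received.

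**Definition 3.2.** An edge $(t,a,s)$ of arity $?$ or $*$ is *masked* if $\mathrm{Star}(t,a)$ contains a type other than $s$. The goal $(S,V)$ is *transparent* if the target of every masked edge is in $V$.

**Example 3.3.** Every goal with $V=\Gamma$ is transparent. This is the fully typed setting of [9]. The following shape graphs have no masked edges, so they are transparent for every $V$:

- those that use only $1$ and $?$;
- those that use only $1$ and $+$;
- the deterministic ones, which have at most one edge in each context.

We assume for now that the learner knows $n$, or an upper bound that it uses in place of $n$. This assumption is removed in Section 6. All nodes handled by the learner belong to one growing graph. The outgoing edges of a node never change once it has been added, so neither do its types.

## 4 Inspecting a context

We first identify what a validator for $t$ reveals about one context of $t$.

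**Definition 4.1.** The *profile* of a context $(t,a)$ on a finite set $K$ of nodes is the triple $(U,\mathcal M,\mathcal O)$, where

- $U$ is the union of the traces $K(s)$ for $s\in\mathrm{Star}(t,a)$,
- $\mathcal M$ is the bag of the traces $K(s)$ for $s\in\mathrm{Mand}(t,a)$,
- $\mathcal O$ is the bag of the nonempty sets $K(s)\setminus U$ for $s\in\mathrm{Opt}(t,a)$.

Profiles w.r.t. an arbitrary relation $R$ are defined in the same way.

**Proposition 4.2.** *The profile determines which bags over $K$ fit the context.*

*Proof.* An element of $U$ placed in an optional slot can be moved to a star. Hence a bag fits iff it can be distributed so that each member of $\mathcal M$ receives exactly one of its own elements, each member of $\mathcal O$ receives at most one of its own elements, and the rest lie in $U$. ∎

**Proposition 4.3.** *Given a node $w\models t$, a finite set $K$ containing the $a$-children of $w$, and an oracle for $t$, the profile of $(t,a)$ on $K$ can be computed in a number of steps polynomial in $n$, $|K|$ and the out-degree of $w$.*

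*Proof.* By (1) we can test whether a bag fits. A context has at most $n$ slots, so for every node $z$
$$\mathrm{ch}_a(w)+(n+1)\cdot z\text{ fits }(t,a)\iff z\text{ satisfies a star of }(t,a).\tag{2}$$
This gives $U$. Next, delete elements of $\mathrm{ch}_a(w)$ one at a time for as long as some deletion leaves a fitting bag. The resulting bag $B$ has exactly $|\mathrm{Mand}(t,a)|$ elements.

For $X\subseteq K$, let $c_1(X)$ be the number of mandatory slots whose trace meets $X$. Starting from $B$, repeatedly exchange an element outside $X$ for an element of $X$, keeping the bag fitting. A fitting bag of this size occupies exactly the mandatory slots, so it has at most $c_1(X)$ elements from $X$. If it has fewer, some slot whose trace meets $X$ holds an element outside $X$, and another exchange is possible. The process therefore computes $c_1(X)$.

For $X\subseteq K\setminus U$, let $c_2(X)$ be the number of all slots whose trace meets $X$. We compute it in the same way, now also allowing the insertion of an element of $X$. Elements of $X$ can be placed only in slots, so a fitting bag has at most $c_2(X)$ of them. If it has fewer, some slot whose trace meets $X$ is empty or holds an element outside $X$, and another step is possible.

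Finally, suppose that $c(X)$ counts the members of a bag of subsets of $K'$ that meet $X$. Then $c(K')-c(K'\setminus Y)$ counts the nonempty members included in $Y$. Subtract the number of members already found that are included in $Y$. The result is monotone in $Y$. If it is positive at $K'$, greedy deletion yields a minimal $Y$ at which it is positive, and this $Y$ is a further member. Repeating this lists all nonempty members with their multiplicities. (Reconstruction of coverage functions from their values is due to Chakrabarty and Huang [5].)

From $c_1$ we obtain $\mathcal M$, whose members are nonempty because $K$ contains $\mathrm{ch}_a(w)$. From $c_2$ we obtain the nonempty sets $K(s)\setminus U$ for all slots $s$. Removing those contributed by $\mathcal M$ leaves $\mathcal O$. ∎

## 5 Probing hidden types

A *probe* is a data structure that acts as a validator for a type. The learner does not know which type this is. In the analysis, each probe $q$ has a nonempty set $\mathrm{Cand}(q)\subseteq\Gamma$ of *candidates*, which can only shrink. Every answer of the probe will be correct for all of its candidates. Probes form a forest, and in this section we assume that there are at most $n$ of them.

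**Definition 5.1.** Each $v\in V$ is a *root probe*, with $\mathrm{Cand}(v)=\{v\}$. Every other probe $q$ stores a parent probe $p$, a label $a$, and a node $w$ that satisfies all candidates of $p$. It has one of two forms.

- A *star probe* requires $|\mathrm{Star}(t,a)|=1$ for every $t\in\mathrm{Cand}(p)$. Its candidates are these stars.
- A *slot probe* is either *mandatory* or *bounded*. In the first case let $\Lambda(t)=\mathrm{Mand}(t,a)$. In the second case let $\Lambda(t)=\mathrm{Mand}(t,a)\cup\mathrm{Opt}(t,a)$, and require $\mathrm{Star}(t,a)=\emptyset$ for every $t\in\mathrm{Cand}(p)$.

  The probe also stores a finite set $K$ containing $\mathrm{ch}_a(w)$ and a list $\tau_1,\dots,\tau_k$ with $k\ge1$. For every $t\in\mathrm{Cand}(p)$, this list must enumerate the bag of nonempty traces $K(s)$, $s\in\Lambda(t)$. We set
$$\mathrm{Cand}(q)=\{s\in\Lambda(t)\mid t\in\mathrm{Cand}(p),\ K(s)=\tau_1\}.$$

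If $\mathrm{Cand}(p)$ shrinks to a nonempty subset, all these requirements remain true. The set $\mathrm{Cand}(q)$ then stays nonempty and can only shrink. Below we abbreviate $w[a\leftarrow B]$ to $w[B]$.

**Blocking slots.** Fix a slot probe $q$ and a type $t\in\mathrm{Cand}(p)$. A *numbering* lists the slots of $\Lambda(t)$ with nonempty trace as $s_1,\dots,s_k$, so that $K(s_i)=\tau_i$. Every mandatory slot is numbered. Every candidate of $q$ is $s_1$ for some $t$ and some numbering. We use two facts.

- **(F1)** A bag $z_1+\dots+z_k$ with $z_i\models s_i$ for all $i$ fits $(t,a)$.
- **(F2)** Any placement of a fitting bag of $k$ elements uses only slots of $\Lambda(t)$.

For a mandatory probe, (F2) holds because $k=|\mathrm{Mand}(t,a)|$. For a bounded probe it holds because there are no stars.

Let $B_i$ be a bag with one element of $\tau_j$ for each $j\ne i$, chosen outside $\tau_i$ whenever possible.

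**Proposition 5.2.** *If $z\models s_i$, then $B_i+z$ fits $(t,a)$. Conversely, if $B_i+z$ fits $(t,a)$, then $z\models s'$ for some $s'\in\Lambda(t)$ with $K(s')\subseteq\tau_i$.*

*Proof.* The first part is (F1). For the second, let $N$ be the set of slots of $\Lambda(t)$ whose trace is not included in $\tau_i$. The bag $B_i$ has $|N|$ elements in $K\setminus\tau_i$. By (F2) they are placed in slots of $\Lambda(t)$, and these slots must belong to $N$. They fill $N$, so $z$ is placed in $\Lambda(t)\setminus N$. ∎

**A one-sided test.** Define $\mathsf{may}(q,z)$ as

- the answer to the validation query for $z$ and $q$, if $q$ is a root probe;
- $\mathsf{may}(p,\,w[\mathrm{ch}_a(w)+(n+1)\cdot z])$, if $q$ is a star probe;
- $\mathsf{may}(p,\,w[B_1+z])$, if $q$ is a slot probe.

An evaluation creates at most $n$ nodes and asks one query. Induction on the depth of $q$, using (1), (2) and Proposition 5.2, shows that
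$$\text{if }z\text{ satisfies some candidate of }q,\text{ then }\mathsf{may}(q,z)\text{ is true.}\tag{3}$$
Negative answers are thus reliable.

**Confirming positive answers.** The procedure $\mathsf{confirm}(q,z)$ is called only when $\mathsf{may}(q,z)$ is true. It either returns or raises an *alarm*, which terminates all pending calls of $\mathsf{confirm}$.

For a root probe it returns at once. For a star probe it calls $\mathsf{confirm}(p,\,w[\mathrm{ch}_a(w)+(n+1)\cdot z])$ and returns. For a slot probe it picks $y_j\in\tau_j$ for each $j$ and proceeds as follows.

1. Let $F=y_1+\dots+y_k+z$. If $q$ is bounded and $\mathsf{may}(p,w[F])$ is true, call $\mathsf{confirm}(p,w[F])$ and then raise the alarm $(q,z)$.
2. Compute $A=\{i\mid \mathsf{may}(p,w[B_i+z])\}$ and let $D=|A|\cdot z+\sum_{j\notin A}y_j$.
3. If $\mathsf{may}(p,w[D])$ is true, call $\mathsf{confirm}(p,w[D])$ and return.
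4. Otherwise call $\mathsf{confirm}(p,w[B_i+z])$ for every $i\in A$, and then raise the alarm $(q,z)$.

The bag $D$ puts $z$ simultaneously in all the slots that it appears to satisfy. This is why one recursive call suffices in step 3.

To measure progress at a slot probe, let $\pi(t,K)$ be the number of pairs $(s',s)$ of elements of $\Lambda(t)\cup\{\bot\}$ with $K(s')\subseteq K(s)$. It is at most $(n+1)^2$, and enlarging $K$ never creates such a pair.

**Proposition 5.3.**

1. *If $\mathsf{confirm}(q,z)$ returns, then $z$ satisfies every candidate of $q$.*
2. *If the alarm $(q,z)$ is raised, then $\pi(t,K\cup\{z\})<\pi(t,K)$ for every candidate $t$ of the parent of $q$, where $K$ is the set stored in $q$.*
3. *A call of $\mathsf{confirm}$ makes $O(n^4)$ evaluations of $\mathsf{may}$.*

*Proof.* (1) We use induction on the depth of $q$. Root probes are immediate, and star probes follow from (2). For a slot probe, fix any $t\in\mathrm{Cand}(p)$ and any numbering, and let $Z=\{s\in\Lambda(t)\mid z\models s\}$.

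Every slot in $Z$ is numbered. This is clear for a mandatory probe. For a bounded probe, an unnumbered slot in $Z$ would make $F$ fit, and by (3) the call would not have passed step 1. If $s_i\in Z$, then $i\in A$ by Proposition 5.2 and (3). Hence $Z\subseteq\{s_i\mid i\in A\}$.

The call returned in step 3, so $D$ fits $(t,a)$ by induction. By (F2) its $|A|$ copies of $z$ occupy distinct slots of $Z$. Therefore $Z=\{s_i\mid i\in A\}$. Since $\mathsf{may}(q,z)$ is true, we have $1\in A$, and so $z\models s_1$.

(2) Fix $t$ and a numbering. Suppose the alarm is raised in step 1. By part 1, the bag $F$ of $k+1$ elements fits a context without stars. One of its elements is placed in an unnumbered slot $s'$. As $K(s')=\emptyset$, this element is $z$. Adding $z$ to $K$ destroys the pair $(s',\bot)$.

Suppose the alarm is raised in step 4. By (3), $D$ does not fit $(t,a)$. By (F1), there is then an $i\in A$ with $z\not\models s_i$. By part 1, $B_i+z$ fits $(t,a)$. Proposition 5.2 gives an $s'\in\Lambda(t)$ with $z\models s'$ and $K(s')\subseteq K(s_i)$. Adding $z$ destroys the pair $(s',s_i)$.

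(3) A call that returns makes $O(n)$ evaluations and at most one recursive call, which also returns. Its total is $O(n^2)$. A call that does not return makes $O(n)$ evaluations, at most $n$ recursive calls that return, and at most one that does not. Over at most $n$ levels this gives $O(n^4)$. ∎

**Handling alarms.** Let $\mathsf{try}(q,z)$ answer *no* if $\mathsf{may}(q,z)$ is false. Otherwise it calls $\mathsf{confirm}(q,z)$ and answers *yes* if that call returns. By (3) and Proposition 5.3, any answer it gives is correct for all candidates of $q$.

To *repair* an alarm $(q,z)$, run the algorithm of Proposition 4.3 on $w$, $a$ and $K\cup\{z\}$, with $\mathsf{try}(p,\cdot)$ as the oracle. There are two outcomes.

- The oracle raises another alarm. We abandon the current repair and repair the new alarm instead. The new alarm concerns a proper ancestor of $q$, so this happens fewer than $n$ times in a row.
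- The run finishes. Its result is then the profile of $(t,a)$ on $K\cup\{z\}$ for every $t\in\mathrm{Cand}(p)$. We store $K\cup\{z\}$ in $q$, with the new list $\mathcal M$ if $q$ is mandatory and $\mathcal M+\mathcal O$ if $q$ is bounded. We put first a trace whose intersection with $K$ is the old $\tau_1$.

A finished repair preserves Definition 5.1. It can only shrink the candidate sets of $q$ and its descendants, and they stay nonempty. In particular, the descendants of $q$ need not be rebuilt.

Finally, $\mathsf{ask}(q,z)$ repeats $\mathsf{try}(q,z)$, repairing each alarm, until it obtains an answer.

**Theorem 5.4.** *The answer of $\mathsf{ask}(q,z)$ is correct for every type that is a candidate of $q$ when the call ends or at any later time. The numbers of steps, queries and created nodes are polynomial in $n$, the initial sizes of the stored sets $K$, and the out-degrees of the stored nodes $w$.*

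*Proof.* Correctness was shown above. Consider any finite sequence of finished repairs of one probe, and a type $t$ that is a candidate of its parent after the last of them. Then $t$ was a candidate throughout, so each of these repairs decreased $\pi(t,K)$. Hence a probe is repaired at most $(n+1)^2$ times in its lifetime, and its set $K$ gains at most that many nodes.

Every unsuccessful iteration of $\mathsf{ask}$ leads to a finished repair after fewer than $n$ abandoned ones. An abandoned repair is a prefix of a run with correct oracle answers. The bound now follows from Propositions 4.3 and 5.3. ∎

## 6 Inference of shape graphs

The learner maintains a *pool* $P$ of nodes that is closed under taking children. Initially $P$ is empty and only the root probes exist. Each round consists of the following steps.

1. **Observe.** For each probe $p$ compute its *row*, $\mathrm{row}(p)=\{z\in P\mid\mathsf{ask}(p,z)\}$. Call $p$ *active* if its row is nonempty, and then pick $w_p\in\mathrm{row}(p)$. For each active $p$ and each label $a$, compute a profile $(U,\mathcal M,\mathcal O)$ on $P$ by Proposition 4.3, using $w_p$ and the oracle $\mathsf{ask}(p,\cdot)$.

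2. **Discover.** If one of the rules below applies to some profile, apply the first such rule and return to step 1. The new probe has parent $p$, label $a$ and node $w_p$. A slot probe starts with $K=P$.
   - **(R1)** If some $\tau\in\mathcal M$ is not a row, create a mandatory probe with list $\mathcal M$ and $\tau_1=\tau$.
   - **(R2)** If some $\tau\in\mathcal O$ is not of the form $\mathrm{row}(q)\setminus U$, create a bounded probe with list $\mathcal M+\mathcal O$ and $\tau_1=\tau$.
   - **(R3)** If $U$ is not the union of the rows included in it, create a star probe.

3. **Conjecture.** Build a shape graph $H$ whose types are the active probes. The context $(p,a)$ receives
   - for each $\tau\in\mathcal M$, a mandatory slot $q$ with $\mathrm{row}(q)=\tau$;
   - for each $\tau\in\mathcal O$, an optional slot $q$ with $\mathrm{row}(q)\setminus U=\tau$;
   - as stars, all active $q$ with $\mathrm{row}(q)\subseteq U$.

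   Use pairwise distinct probes for the slots of a context if possible, which is a bipartite matching problem. Submit $H$, and stop if the query succeeds.

4. **Unfold.** Let $G$ be the counterexample and let $d=n|N_G|$. For each $x\in N_G$ and each $q$ with $x\models_H q$, fix a placement of the children of $x$ that witnesses this. Let $\langle x,q,0\rangle$ be the node $w_q$. For $1\le i\le d$ create a node $\langle x,q,i\rangle$. For every $a$-edge from $x$ to a node $y$ placed in $q'$, give it an $a$-edge to $\langle y,q',i-1\rangle$. Add all these nodes and the nodes of $G$ to $P$.

Step 4 deals with cycles. Local agreement between $H$ and $S$ shows only that the true typing is *some* fixed point for $H$. The unfolded nodes will show that on $G$ it is the greatest one.

**Theorem 6.1.** *Transparent goals are learnable in polynomial time by a deterministic learner. If $n$ is known, it asks $O(n^2|\Sigma|)$ equivalence queries and outputs a shape graph with at most $n^2$ types. If moreover $V=\Gamma$, the output is a shape graph over $\Gamma$.*

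We divide the proof into two claims.

**Claim 6.1.1.** *Every probe created in step 2 satisfies Definition 5.1, and there are never more than $n$ probes.*

*Proof.* By Theorem 5.4, the computed rows and profiles are those of all current candidates. Let $t\in\mathrm{Cand}(p)$. For (R1) there is nothing more to check.

For (R2), we have $\tau=P(s)\setminus U$ for some $s\in\mathrm{Opt}(t,a)$. The trace of a visible type is a row, so $s$ is hidden. By transparency the edge $(t,a,s)$ is not masked. Hence $\mathrm{Star}(t,a)=\emptyset$ and $U=\emptyset$, as a bounded probe requires.

For (R3), $U$ is nonempty, so $(t,a)$ has a star. Suppose it has at least two. A star of arity $*$ is then the target of a masked edge, so it is visible and its trace is a row. A star of arity $+$ is also a mandatory slot, and its trace is a row because (R1) does not apply. Thus $U$ is a union of rows, a contradiction. So there is exactly one star, and its trace is $U$.

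In all three cases the candidates of the new probe have a trace on $P$ that differs from every existing row. Candidate sets are therefore nonempty and pairwise disjoint. ∎

Let $Y$ be either the empty set or the set $\mathrm{Star}(t,a)$ of some context of $S$. For $s,s'\in\Gamma\cup\{\bot\}$, write $s\sim_Y s'$ if $s$ and $s'$ agree on all nodes of $P$ that satisfy no type in $Y$. These are at most $n|\Sigma|+1$ equivalence relations, and they can only be refined as $P$ grows. Together they change at most $n(n|\Sigma|+1)$ times.

**Claim 6.1.2.** *After each counterexample, either some relation $\sim_Y$ changes or a probe is created before the next equivalence query.*

*Proof.* Suppose that neither happens. Let $H$ be the hypothesis built on the pool $P$, let $G$ be its counterexample, and let $P'$ be the new pool. At the time of the next equivalence query, choose $\theta(q)\in\mathrm{Cand}(q)$ for every probe $q$. All rows and profiles computed so far are correct for this choice. Put
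$$R=\{(z,q)\mid z\in P',\ q\text{ is a type of }H,\ z\models_S\theta(q)\}.$$

*The relation $R$ is a fixed point for $H$.* Fix a context $(p,a)$ of $H$. Let $t=\theta(p)$ and $Y=\mathrm{Star}(t,a)$. Let $U$ and $U'$ be the first components of the profiles of $(t,a)$ on $P$ and on $P'$. We compare the profile of $(p,a)$ on $P'$ w.r.t. $R$ with the true profile of $(t,a)$ on $P'$.

- By construction, the mandatory slots $q$ of $(p,a)$ are in bijection with the mandatory slots $s$ of $(t,a)$, with $\theta(q)\sim_\emptyset s$. This relation has not changed, so paired slots have equal traces on $P'$.
- Every star $q$ of $(p,a)$ has $\theta(q)\sim_Y\bot$, so $P'(\theta(q))\subseteq U'$. Conversely, (R3) does not apply on $P'$, so $U'$ is a union of nonempty rows $P'(\theta(q))$. Each such $q$ was already active on $P$, because $\sim_\emptyset$ has not changed. Its row on $P$ is included in $U'\cap P=U$, so it is a star of $(p,a)$. Thus the stars of $(p,a)$ cover exactly $U'$.
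- The optional slots $q$ of $(p,a)$ are in bijection with the optional slots $s\not\sim_Y\bot$ of $(t,a)$, with $\theta(q)\sim_Y s$. Paired slots have equal traces on $P'\setminus U'$. The remaining optional slots of $(t,a)$ still have empty traces there.

The two profiles are equal. Since $P'$ is closed under children, Proposition 4.2 gives $\Phi_H(R)=R$ on $P'$. The typing under $H$ is the greatest fixed point, so $z\models_S\theta(q)$ implies $z\models_H q$ for all $z\in P'$.

*The converse holds on $G$.* We show by induction on $i$ that $(\langle x,q,i\rangle,q)\in R$ whenever $x\in N_G$ and $x\models_H q$. For $i=0$ this is the choice of $w_q$. For $i>0$, the placement fixed in step 4 and the induction hypothesis put the pair in $\Phi_H(R)=R$.

Hence $\langle x,q,d\rangle\models_S\theta(q)$. The nodes $x$ and $\langle x,q,d\rangle$ have the same unfolding to depth $d$, so $(x,\theta(q))\in\Phi_S^d(N_G\times\Gamma)$. As $d=n|N_G|$, we obtain $x\models_S\theta(q)$.

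Since $\theta(v)=v$ for $v\in V$, the schemas $H$ and $S$ agree on $G$ for every visible type that $H$ defines. Any other visible type has an empty trace on $P$, and therefore on $P'$. So $G$ is not a counterexample, a contradiction. ∎

*Proof of Theorem 6.1.* By the two claims there are at most $n(n|\Sigma|+1)+n+1$ equivalence queries. Let $m$ bound the size of the counterexamples. Each counterexample adds $O(n^2m^2)$ nodes of out-degree at most $m$ to $P$.

The auxiliary nodes created in Sections 4 and 5 never enter $P$. So there are polynomially many calls of $\mathsf{ask}$, and by Theorem 5.4 each creates polynomially many nodes, of out-degree at most $m+n+1$. The whole graph, and with it every query, has polynomial size.

A context of $H$ has at most $n$ slots, so $n$ copies of each probe suffice. If $V=\Gamma$, only root probes exist. The true slots then show that the matching in step 3 exists, so no copies are needed.

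If $n$ is unknown, try the bounds $1,2,4,\dots$ in turn. Abandon a bound when a step cannot be carried out or the polynomial time limit for that bound is exceeded. A bound of at least $|\Gamma|$ is never abandoned, and the learner stops only after a successful equivalence query. ∎

Hypotheses can be evaluated in polynomial time, so equivalence queries can be simulated by random examples in the standard way [2]. Transparent goals are therefore also PAC learnable in polynomial time with a validator, under every distribution.

For the two nondeterministic classes of Example 3.3, the learner recovers the hidden types themselves.

**Proposition 6.2.** *Let $S$ use only $\{1,?\}$ or only $\{1,+\}$, and let $H$ be the output. Every type of $S$ reachable from $V$ is equivalent to a type of $H$, i.e., the two are satisfied by the same nodes in all graphs.*

*Proof.* Every type is satisfied by some node, namely by itself in the graph formed by the mandatory edges of its schema. Suppose that $t$ in $S$ is equivalent to $p$ in $H$, and let $w\models t$. Choose a finite set $K$ that contains the children of $w$, gives every type of $S$ and $H$ a nonempty trace, and separates all inequivalent types.

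The oracles for $t$ and $p$ coincide, so by Proposition 4.3 the contexts $(t,a)$ and $(p,a)$ have the same profile on $K$. The target of an $a$-edge of $t$ is either a mandatory slot, or an optional slot with $U=\emptyset$. It therefore has the same trace as a slot of $(p,a)$, and is equivalent to that slot. The statement follows by induction on the distance from $V$. ∎

## 7 Limits of inference

A graph is *valid* if each of its nodes satisfies some type. In the *untyped* model, both kinds of queries concern only the validity of graphs.

**Theorem 7.1.** *If one-way functions exist, none of the following is learnable in polynomial time:*

- *(a) goals with one visible type, multiplicities $\{1,?,+\}$ and exactly one masked edge;*
- *(b) goals with one visible type and multiplicities $\{1,*\}$;*
- *(c) shape graphs with multiplicities $\{1,?\}$, in the untyped model;*
- *(d) goals with one visible type and multiplicities $\{1,?\}$, without validation queries.*

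*Proof.* One-way functions yield a pseudorandom function [7, 11]. This is a polynomial-time function $f:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}$ such that no probabilistic polynomial-time oracle algorithm distinguishes $f(\kappa,\cdot)$, for a random key $\kappa$, from a random function with non-negligible advantage.

**Encoding a circuit.** Take a polynomial-size circuit for $f$ with layers $0,\dots,d$ of the following form. The gates of layer $0$ are literals of $\kappa$ or of $x$. Each higher layer consists only of AND gates or only of OR gates, each with two distinct inputs in the layer below. Layer $d$ is the output gate, and every gate feeds it. This form is obtained by De Morgan's laws and by carrying two copies of each value through the layers.

A gate $g$ that is a literal of $x$ has two *marks*, $(g,0)$ and $(g,1)$. Every other gate has one mark, the gate itself. Marks serve as edge labels, and a node *carries* a mark if it has such an edge to a leaf. The graph $G_x$ has a node for each gate, with $a$-edges to its inputs. Each of these nodes carries one mark of its gate, and for a literal of $x$ the mark records its value. Let $o_x$ be the output node.

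Let $\varepsilon$ be the type without edges and let $M_h$ be the set of marks of layer $h$. Write $\mathrm{opt}(M)$ for the list of atoms $\mu{:}\varepsilon?$ with $\mu\in M$. Let $M^\kappa$ consist of the marks $(g,1)$ and the key literals true under $\kappa$. Define
$$
\begin{aligned}
W_0&\to\mathrm{opt}(M_0), & W_h&\to\mathrm{opt}(M_h),\ a{:}W_{h-1},\ a{:}W_{h-1},\\
T_0&\to\mathrm{opt}(M^\kappa), & T_h&\to\mathrm{opt}(M_h),\ a{:}T_{h-1},\ a{:}T_{h-1}\quad\text{(AND layer)},\\
&& T_h&\to\mathrm{opt}(M_h),\ a{:}T_{h-1},\ a{:}W_{h-1}\quad\text{(OR layer)}.
\end{aligned}
$$
Every node satisfying $T_h$ satisfies $W_h$. By induction, a gate of layer $h$ in $G_x$ satisfies $T_h$ iff its value is $1$. In particular, $o_x\models T_d$ iff $f(\kappa,x)=1$.

**Detecting malformed inputs.** A node satisfying $W_d$ unfolds into a marked complete binary tree of height $d$. This tree is the unfolding of some $o_x$ unless it has one of four defects. Let $W_j[\mu]$ be $W_j$ with $\mathrm{opt}(M_j)$ replaced by the mandatory atom $\mu{:}\varepsilon$. Each defect is recognized, at a node of height $j$, by one of polynomially many types.

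1. *The node carries no mark.* Delete $\mathrm{opt}(M_j)$ from $W_j$.
2. *It carries at least two marks.* Add two mandatory atoms $\mu_1{:}\varepsilon$ and $\mu_2{:}\varepsilon$, possibly equal, to $W_j$.
3. *It carries $\mu$, and its children carry marks $\mu_1,\mu_2$ whose gates are not the two inputs of $\mu$.* Use $\mu{:}\varepsilon,\ a{:}W_{j-1}[\mu_1],\ a{:}W_{j-1}[\mu_2]$.
4. *Its two subtrees contain marks $\mu_1,\mu_2$ that give opposite values to one bit of $x$.* Use $\mathrm{opt}(M_j),\ a{:}\exists_{j-1}W_0[\mu_1],\ a{:}\exists_{j-1}W_0[\mu_2]$.

Here, for a type $Z$ of height $i$, we let $\exists_iZ=Z$, and for $h>i$ we define
$$\exists_hZ\to\mathrm{opt}(M_h),\ a{:}\exists_{h-1}Z,\ a{:}W_{h-1}.$$
Let $Z_1,\dots,Z_l$ be the types $\exists_dZ$ for all defect types $Z$. They do not depend on $\kappa$, and no $o_x$ satisfies any of them. A node that satisfies $W_d$ but no $Z_i$ has the unfolding of some $o_x$, and such an $x$ can be read from its marks in polynomial time.

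**The four schemas.** With fresh labels $b$ and $r$, add
$$\sigma\to b{:}T_d,\qquad \omega\to b{:}Z_1?,\dots,b{:}Z_l?,\qquad \rho\to r{:}\sigma?,\ r{:}\omega{+}.$$
Consider a node that does not satisfy $\omega$. It satisfies $\sigma$ iff its only edge is a $b$-edge to a node that unfolds like some $o_x$ with $f(\kappa,x)=1$. Thus $\omega$ can be evaluated without the key, and outside $\omega$ the type $\sigma$ can be evaluated with an oracle for $f(\kappa,\cdot)$.

Let $u_x$ have a single $b$-edge to $o_x$. Let $e_x$ have one $r$-edge to $u_x$ and one to a leaf, which satisfies $\omega$.

For (a), take $V=\{\rho\}$. The only masked edge is $(\rho,r,\sigma)$. By Proposition 4.2, validation of $\rho$ needs $\sigma$ only outside $\omega$. Also $e_x\models\rho$ iff $f(\kappa,x)=1$.

For (b), replace every $?$ and $+$ by $*$. Marks may now repeat, but this is defect 2, so the same statements hold.

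For (c), delete $\rho$. Since $T_h$ implies $W_h$, a node has a type iff it has a type independent of $\kappa$ or satisfies $\sigma$ outside $\omega$. The graph of $u_x$ is valid iff $f(\kappa,x)=1$.

For (d), keep only $\varepsilon$ and the types $W_h$ and $T_h$, take $V=\{T_d\}$, and use the nodes $o_x$ as examples.

**The distinguisher.** In each case an oracle for $f(\kappa,\cdot)$ lets us answer the permitted validation queries and annotate the example encoding $x$. Given an unknown oracle, run the supposed learner in this way. At an equivalence query, draw $\lambda$ random strings $x$ and compare the hypothesis on their encodings with the oracle. Return a disagreement as the counterexample, and accept if there is none. Reject if the learner fails or exceeds its time bound.

For an oracle $f(\kappa,\cdot)$ this always accepts. For a random function, the drawn strings are distinct and previously unqueried except with negligible probability. Each of the polynomially many tests is then passed with probability $2^{-\lambda}$. This contradicts pseudorandomness. ∎

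Theorems 6.1 and 7.1 give a dichotomy.

**Corollary 7.2.** *Assume that one-way functions exist, and let $1\in M\subseteq\{1,?,+,*\}$. Shape graphs with multiplicities in $M$ and one visible type are learnable in polynomial time iff $M\subseteq\{1,?\}$ or $M\subseteq\{1,+\}$.*

Inference without a validator is hard even when all types are visible. A learner is *sound* in the sense of [9] if, given a graph with the proper typing induced by some shape graph over $\Gamma$, it returns a shape graph over $\Gamma$ that induces the same typing. In [9] the sets $\Gamma$ and $\Sigma$ are fixed. The polynomial bound stated there cannot be made uniform in them, unless $\mathrm P=\mathrm{NP}$.

**Proposition 7.3.** *If $\Gamma$ and $\Sigma$ are part of the input, a sound polynomial-time learner exists only if $\mathrm P=\mathrm{NP}$.*

*Proof.* Take an instance $(Q,E,k)$ of Vertex Cover. Let $\Gamma=Q\cup\{\varepsilon,t,u\}$ and $\Sigma=E\cup\{a\}$. The typed graph has

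- $k+1$ leaves, each with types $Q\cup\{\varepsilon,t\}$;
- for each $e\in E$, a node $x_e$ with an $e$-edge to a leaf, whose types are the endpoints of $e$;
- for each $e\in E$, a node $y_e$ with an $a$-edge to $x_e$, whose only type is $t$;
- a node $z$ with $a$-edges to all leaves, whose only type is $u$.

Suppose $C$ is a cover of size at most $k$. Give each $v\in Q$ the atoms $e{:}\varepsilon?$ for $e\ni v$, give $t$ the atoms $a{:}v?$ for $v\in C$, and let $u\to a{:}\varepsilon{+}$. With $\varepsilon$ having no edges, this schema induces the typing above.

Conversely, take any schema inducing this typing. The leaves satisfy $t$, so $t$ has no mandatory slots. Since $z\not\models t$, the context $(t,a)$ has no star in $Q$ and at most $k$ slots in $Q$. Since every $y_e$ satisfies $t$, these slots form a cover. Running the learner with a clock and checking its output therefore decides Vertex Cover. ∎

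## 8 Related work

The closest work is that of Groz, Lemay, Staworko and Wieczorek [9, 10], which studies inference without queries. The decomposition into contexts, the recovery of arities from occurrence counts, and the detection of unbounded edges by many repetitions come from [9]. Our profiles refine that analysis. The semantics and the complexity of validation and containment are studied in [16, 17]. Ciucanu and Staworko [6] learn multiplicity schemas for unordered XML, where a node's label determines its type. Gortworst, Okulmus, Ortiz and Turhan [8] fit a SHACL shape to positive and negative nodes, given a recursive catalogue, and show that fitting existence is ExpTime-complete for their fragment. We know of no earlier polynomial-time exact learner for all fully typed shape graphs, or for nondeterministic shape graphs with hidden types.

Identifying states by their rows is Angluin's idea [1]. It has been extended to deterministic bottom-up tree automata [15], including unordered ones [12], to residual automata [4], and to multiplicity tree automata [14]. The guarantees there refer to deterministic or residual representations, which can be exponentially larger than an NFA, or rely on numerical answers to queries. Konev, Lutz, Ozaki and Wolter [13] study exact learning of description logic ontologies over a known signature.

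The last step of Proposition 4.3 is an instance of coverage function reconstruction [5]. The use of pseudorandom functions against learners goes back to [7, 18]. Making queries useless by accepting all malformed inputs is an idea of Angluin and Kharitonov [3].

## 9 Conclusions and future work

We have shown that a polynomial-time learner for shape graphs needs to see only the targets of masked edges. Under a standard cryptographic assumption, hiding even one such target can make learning infeasible.

Our queries share subgraphs and may unfold into exponentially large trees, and we do not know whether tree-shaped queries suffice. Our hypotheses need not themselves be transparent, so proper learning of the whole transparent class is also open. A further question is which forms of disjunction and grouping admit probes.
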